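# Pipelined Distilled Sensing: A Sharp Threshold at $3s$ Measurements for Adaptive Sparse Recovery in Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive distilled sensing showed that, for a restricted class of $s$-sparse signals in $\mathbb R^n$, $O(s\log n)$ adaptive measurements under a fixed energy budget can achieve the $O(s\sigma^2)$ squared error of an estimator that is told the support. This paper determines how many measurements such accuracy requires when $s=o(n)$ and $s$ exceeds every power of $\log n$. To first order, the answer is $3s$. For every $c>3$, a procedure called *pipelined distilled sensing* uses $cs$ measurements and has error $O(s\sigma^2)$, with any prescribed probability below one, for each $s$-sparse signal. For $1<c<3$, every adaptive procedure has worst-case error at least $s\sigma^2(n/s)^{\gamma(c)-o(1)}$, where $\gamma(c)=2\log\frac{2c}{3(c-1)}$. For signals of bounded dynamic range this exponent is attained.**

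## I. Introduction

Suppose that $x\in\mathbb R^n$ has at most $s$ nonzero entries and is observed through

$$y=Ax+w,\qquad \mathbb E\|A\|_F^2\le n,\tag{1}$$

where $A$ has at most $m$ rows and the $w_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. The values of $s$ and $\sigma>0$ are known. Sensing is *adaptive* if each row may depend on earlier observations and on independent randomness.

With $O(s\log n)$ non-adaptive measurements, the Dantzig selector has squared error $O(s\sigma^2\log n)$ [2], and no non-adaptive design avoids a factor $\log(n/s)$ [3]. An oracle that reveals the support after the data are collected lowers the error to $O(s\sigma^2)$. Haupt, Baraniuk, Castro and Nowak [1] showed that adaptivity can replace this oracle. Their compressive distilled sensing procedure takes $O(s\log n)$ measurements. Its oracle-order guarantee assumes $s=n^{\beta/\log\log n}$, bounded dynamic range, and amplitudes that grow with $n$.

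Later work relaxed the signal assumptions at a comparable measurement count [5], [6]. Arias-Castro, Candès and Davenport [4] proved that the order $s\sigma^2$ cannot be improved in minimax mean squared error, however many measurements are taken.

Much less is known about how few measurements will do. In the related model where the noise is part of the signal, Indyk, Price and Woodruff [7] use $O(s\log\log(n/s))$ measurements; see also [8]. The lower bound there is $\Omega(s+\log\log n)$ [9], with stronger bounds when the number of rounds is limited [10]. For model (1), necessary conditions for support recovery appear in [11], and the sample complexity of adaptive support recovery is raised as an open question in [12].

Here we find the first-order answer for estimation in (1), in the regime

$$n/s\to\infty,\qquad \log s/\log\log n\to\infty.\tag{2}$$

This includes the sparsity level of [1] and every $s=n^{\alpha}$ with $0<\alpha<1$. With $m=cs$ measurements, oracle accuracy is possible for $c>3$ and impossible for $c<3$. For $1<c<3$ the worst-case error is amplified by at least $(n/s)^{\gamma(c)-o(1)}$, where

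$$\gamma(c)=2\log\frac{2c}{3(c-1)}.\tag{3}$$

This exponent is exact for signals of bounded dynamic range. All logarithms are natural.

Section II describes the sensing procedure, and Section III states the results. Section IV discusses consequences and limitations. Complete proofs are in the Appendix.

## II. Pipelined Distilled Sensing

The procedure is built from *probes*. Each probe looks for one nonzero entry by repeatedly shrinking a set of candidates. To do so it asks for approximate values of linear functionals of $x$, which we call *queries*. Algorithm 1 describes a probe. Its parameters are set in Section III.

---

**Algorithm 1:** A probe of type $r\in\{0,\dots,q-1\}$ at scale $\Phi\ge1$.

**Initialize:** Independently for each coordinate $l$, draw a position $U_l$ uniform on $[0,1]$, a standard exponential $E_l$, and a fair sign. Put $g_l=\pm\min\{1,(\Phi E_l)^{-1/\kappa}\}$ and write $z_l=g_lx_l$. Set $J=[0,1]$.

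**Distillation:** For $i=r,r+q,r+2q,\dots$, while $i\le L$:

1. If $i$ is a *reference index*, let $h_i$ be the indicator of $J$. Otherwise let $h_i$ rise linearly from $0$ to $1$ across $J$ and vanish elsewhere.
2. Obtain a reading $\widehat V_i$ of the query $V_i=\sum_l z_lh_i(U_l)$.
3. At a reference index, stop without output if $|\widehat V_i|<1/\Lambda_i$. Otherwise store $Z=\widehat V_i$.
4. At any other index, replace $J$ by a closed subinterval of length $|J|/Q_i$ containing every $t\in J$ with $|h_i(t)-\widehat V_i/Z|\le 1/(2Q_i)$.

**Output:** If the probe did not stop and $J$ contains exactly one $U_l$, output $l$. Measure $x_l$ directly with gain $G_L\Lambda_L^2$, obtaining $\widehat x_l$, and put $\widehat z=g_l\widehat x_l$.

**Settlement (also after a stop):** For each query $i$ that was made, put $\widetilde V_i=\widehat z\,h_i(U_l)$ if there is an output and $|\widehat z|\ge1/\Lambda_i$. Otherwise obtain $\widetilde V_i$ by *repeating* the query in a measurement of its own, with gain $G_i\Lambda_i^2$.

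---

Measuring "with gain $G$" means multiplying the row by $G$ and dividing the observation by $G$.

Queries from different probes share measurements. A *sweep* consists of $q2^L$ batches, each with one probe of every type, so it has $P=q^22^L$ independently initialized probes. Let $q'=2q+4$ and $\Delta_i=2^L-2^{L-i}$. Batch $b$ makes its query $i$ at time $b+\Delta_i$. At each time $t=1,\dots,(q+1)2^L$ we take $q'$ measurements,

$$y_{t,j}=\sum_{0\le i\le L,\ i\equiv j\ (\mathrm{mod}\ q')}G_i\,V_i^{(t-\Delta_i)}+\text{noise},\qquad j=0,\dots,q'-1.\tag{4}$$

The superscript denotes the batch, and queries that are not made count as zero. The gains $G_i$ increase rapidly. To read query $i$, we subtract the settled values of the higher queries in the same measurement and treat the lower ones as noise:

$$\widehat V_i=G_i^{-1}\Big(y_{t,j}-\sum_{i'>i}G_{i'}\widetilde V_{i'}\Big).$$

The delays make this possible. We claim that batch $b$ is settled by the end of time $b+\Delta_L$. A higher query $i'$ sharing a measurement with its query $i$ belongs to batch $b+\Delta_i-\Delta_{i'}$. By induction on time, that batch is settled by

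$$b+\Delta_i+\Delta_L-\Delta_{i'}<b+\Delta_{i+1}.$$

So every reading is available before it is needed, and the claim follows.

The number three has an informal explanation. Shrinking the candidate set by a factor $K$ permits a gain of $\sqrt K$ at the same energy. One measurement therefore has room for half as many digits as have been found, and two per entry are needed to sustain the search. The third learns the amplitude, so that the entry can be cancelled from the measurements it shares.

Several ingredients are borrowed. Locating an entry from the ratio of a ramp to a reference comes from [7]. The exponential weights are a form of precision sampling [13]. Superposition with successive cancellation is classical in coding [14], [15].

## III. Main Results

Given $\epsilon\in(0,1/10)$, put $q=\lceil10/\epsilon\rceil$ and $\beta=(q-3)/(4q^2)$. Constants $\theta,W,Q,\kappa,\zeta$ are chosen in that order, each depending on the earlier ones, with $\theta,\kappa,\zeta$ small and $W,Q$ large. The last is used only in the Appendix. For integers $i$, set

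$$G_i=\exp\Big(\frac{We^{\theta i}}{\kappa}\Big),\qquad \Lambda_i=G_i^{\theta/20},\qquad Q_i=\begin{cases}Q,&i<2q,\\ G_i^{\theta(q'-1)},&i\ge2q.\end{cases}\tag{5}$$

Let $L$ be the largest $i$ with $G_i^2\le n^{1-\beta/2}$. An index $i\ge0$ is a reference index if $\lfloor i/q\rfloor$ equals $0$ or is congruent to $2$ modulo $q$.

The full procedure divides the coordinates into random groups and runs sweeps in each group at decreasing scales. It then spends a small additional budget on the entries that were missed. Let $x_{[s]}$ denote a best $s$-term approximation of $x$.

**Theorem 1.** *Fix $c>3$ and $\delta\in(0,1)$. There is $C=C(c,\delta)$ such that, for all large $n$ and all $(\log n)^C\le s\le n$, some adaptive procedure obeying (1) takes at most $cs$ measurements and has the following property. For each $x$ with $\|x-x_{[s]}\|_2^2\le s\sigma^2$, and in particular for each $s$-sparse $x$,*

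$$\Pr\big(\|\widehat x-x\|_2^2\le Cs\sigma^2\big)\ge1-\delta.$$

Let $\mathcal X_s(D)$ be the set of vectors with exactly $s$ nonzero entries whose magnitudes are within a factor $D$ of one another. Their overall scale is arbitrary and unknown.

**Theorem 2.** *Fix $1<c<3$, $D>1$ and $0\le\gamma<\gamma(c)$, and let $s\to\infty$ and $n/s\to\infty$. There is a prior on $\mathcal X_s(D)$ under which every adaptive procedure obeying (1) with at most $cs$ measurements satisfies*

$$\Pr\big(\|\widehat x-x\|_2^2\le s\sigma^2(n/s)^{\gamma}\big)\to0.$$

**Theorem 3.** *Fix $1<c\le3$, $D\ge1$, $\gamma>\gamma(c)$ and $\delta\in(0,1)$, and assume (2). For large $n$, some adaptive procedure obeying (1) takes at most $cs$ measurements and, for each $x\in\mathcal X_s(D)$, satisfies*

$$\Pr\big(\|\widehat x-x\|_2^2\le s\sigma^2(n/s)^{\gamma}\big)\ge1-\delta.$$

Under (2), Theorems 1 and 2 place the threshold for oracle accuracy over all sparse signals at $3s$. On $\mathcal X_s(D)$ with $D>1$, the three theorems give the entire trade-off: for every $c>1$, the infimum of the achievable exponents $\gamma\ge0$ is $\max\{\gamma(c),0\}$. For example, with $2s$ measurements it is $2\log(4/3)\approx0.575$.

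## IV. Extensions and Conclusions

When measurements are plentiful, adaptivity improves the minimax error by only a logarithmic factor [4]. When $m=cs$ with $c>3$, the improvement is polynomial. To see this, take the prior used for Theorem 2, with amplitudes of order $\mu\sigma$. Its covariance is at most $O(\mu^2\sigma^2s/n)I$, so a non-adaptive design conveys at most $\frac m2\log(1+O(\mu^2))$ nats. Fano's inequality then forces error at least $s\sigma^2(n/s)^{\gamma}$, with probability bounded away from zero, for each $\gamma<2/c$.

Theorem 1 also applies to noiseless measurements of an approximately sparse signal, given an upper bound on $\|x-x_{[s]}\|_2$, since noise can be added artificially. The error is then within a constant factor of that bound. The groups can be processed in parallel, so $(\log n)^{O(1)}$ sequential steps suffice.

The results are asymptotic, and the constants in Theorem 1 are very large. The upper bounds hold in probability for each fixed signal, and the decoder for Theorem 3 uses exhaustive search. We have not determined the exact order of the error at $c=3$. For $c<3$ and unbounded dynamic range, we prove only the lower bound.

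## V. Appendix

### A. Lemmata

In Lemmas 1–3 the noise level is at most $1$ and $n$ is large.

Let $\lambda_i$ be the length of $J$ when index $i$ is reached, and put $\eta_i=\Lambda_i^2G_{i-q'}/G_i$. For small $\theta\le\beta$ and small $\kappa$, the $Q_i$ are nondecreasing, the $\eta_i$ are decreasing, and for $i\ge0$,

$$\Lambda_0\ge4,\qquad\Lambda_{i+1}\ge4\Lambda_i,\qquad32\,\eta_i\Lambda_iQ_{i+q^2}\le1.\tag{6}$$

The last inequality holds because $\eta_i\Lambda_iQ_{i+q^2}=G_i^{-17\theta/20+O(\theta^2)}$. We also have

$$\lambda_i\le Q^{-1}\min\{1,\ e^{C_1W/\kappa}G_i^{-2-2\beta}\}\qquad(i\ge2q),\tag{7}$$

where $C_1$ depends only on $q$ and $\theta$. Indeed, the second query of a probe supplies the factor $1/Q$. After it, $q-1$ of every $q$ consecutive queries shrink $J$. Grouping the queries backwards from $i$ and summing a geometric series gives

$$\log\frac1{Q\lambda_i}\ge\frac{\theta(q'-1)(q-1)}{e^{\theta q^2}-1}\log G_i-\frac{C_1W}{\kappa}.$$

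The subtracted term accounts for the part of the series with indices below $2q$. The coefficient tends to $2+4\beta$ as $\theta\to0$, which proves (7).

It follows that the final interval has length at most $\lambda_*=n^{-1-\beta/4}$. Also $L=\theta^{-1}\log\log n+O(1)$, so $\log^2n\le P\le(\log n)^{O(1)}$.

We analyze a sweep under the assumption that some set $H$ satisfies

$$\rho:=\frac1\Phi\sum_{l\in H}|x_l|^\kappa\le1,\qquad\|x_{H^c}\|_2^2\le\zeta\Phi.\tag{8}$$

For $l\in H$, the *clock* $\tau_l=\Phi E_l/|x_l|^\kappa$ is exponential, and $|z_l|=\min\{|x_l|,\tau_l^{-1/\kappa}\}$. Add a dummy clock of rate $(1/50-\rho)_+$. The probe's *winner* is the owner of the smallest clock. It equals $l$ with probability

$$\pi_l=\frac{|x_l|^\kappa}{\Phi\max\{\rho,1/50\}}.$$

Call $l$ *strong* if $l\in H$ and $|x_l|\ge\Lambda_0$. Call any coordinate *$i$-large* if $|z_l|\ge\Lambda_i^{-3}$.

The *sum of an interval* is the sum of the $z_l$ positioned in it. Let $I_l(\lambda)$ be the largest modulus of such a sum, with $z_l$ omitted, over subintervals of $[U_l-\lambda,U_l+\lambda]$. Each $h_i$ is an average of indicators of subintervals of $J$. Hence $|V_i-z_lh_i(U_l)|\le I_l(\lambda_i)$ whenever $U_l\in J$.

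Assign a noise variable in advance to every measurement that might be taken. A probe of any type is *regular at level $i$* if the following hold, with (b) and (c) required only for $i\ge2q$.

- **(a)** All interval sums have modulus at most $\Lambda_i$. So do the noises assigned to the probe's direct measurement and to the repeat of its query $i$, if it has one. No $L$-large coordinate has another coordinate within distance $\lambda_*$.
- **(b)** Every $i$-large $l$ has $I_l(\lambda_i)\le1/(G_i\Lambda_i)$.
- **(c)** Every interval of length at most $\lambda_i$ whose sum has modulus at least $1/(2\Lambda_i)$ contains an $i$-large coordinate.

Regularity does not depend on any reading. This is what keeps errors from spreading between probes.

**Lemma 1.** *The constants can be chosen so that the following holds under (8). Given any value of its winner, a probe is irregular at level $i$ with probability at most $p_i$, where $p_i\ge\Lambda_i^{-2}$ and $\sum_{i=0}^L(i+1)^2p_i\le\epsilon/(100q)$.*

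*Proof:* Given the winner, the smallest clock $\tau$ is exponential with rate in $[1/50,1]$. The other clocks are $\tau$ plus independent copies of themselves. Thus the $|z_l|$ are dominated by independent variables $\bar z_l$, which are independent of the signs and positions.

Since $\Pr(|g_l|>t)\le t^{-\kappa}/\Phi$, the unconditioned variables satisfy $\mathbb Eg_l^2\le2/\Phi$ and $\mathbb E\min\{1,z_l^2/t^2\}\le2|x_l|^\kappa t^{-\kappa}/\Phi$. The winner contributes at most $2t^{-\kappa}$. Therefore

$$\sum_l\mathbb E\min\{1,\bar z_l^2/t^2\}\le\psi(t):=4t^{-\kappa}+2\zeta t^{-2}.$$

Condition on magnitudes and positions, and fix an interval $I$. Every subinterval sum is a difference of two partial sums. By Kolmogorov's inequality, some subinterval sum exceeds $t$ in modulus with probability at most

$$4\sum_{U_l\in I}\min\{1,z_l^2/t^2\}.\tag{9}$$

Consequently (a) fails with probability at most $4\psi(\Lambda_i)+2\Lambda_i^{-2}+2n\lambda_*\psi(\Lambda_L^{-3})$. A union bound over $l$ shows that (b) fails with probability at most $8\lambda_i\psi(\Lambda_i^{-3})\psi(1/(G_i\Lambda_i))$.

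For (c), take at most $2/\lambda_i$ intervals of length $2\lambda_i$ such that every interval of length $\lambda_i$ lies in one of them. In one such interval, let $Y$ be the sum of $z_l^2$ over coordinates that are not $i$-large. Put $t=\Lambda_i^{-3}$ and $v=t^2\psi(t)\le4t+2\zeta$. Then $\mathbb EY^2\le4\lambda_i^2v^2+2\lambda_ivt^2$.

By Doob's inequality for fourth moments, a partial sum of these coordinates reaches modulus $1/(4\Lambda_i)$ with probability at most $3(4\Lambda_i)^4\mathbb EY^2$. So (c) fails with probability $O(\Lambda_i^{-2}+\zeta\lambda_i\Lambda_i^4)$.

We may therefore take $p_i$ to be an absolute constant times

$$e^{-\theta We^{\theta i}/20}+\Lambda_i^{-2}+n^{-\beta/10}+\mathbf 1_{\{i\ge2q\}}\big(\lambda_iG_i^{2\kappa}+\zeta\lambda_iG_i^{2+\beta}\big).$$

By (7) and the inequality $\min\{1,X\}\le X^{2\kappa}$,

$$\lambda_iG_i^{2\kappa}\le Q^{-1}e^{2C_1W-2We^{\theta i}},\qquad\lambda_iG_i^{2+\beta}\le e^{C_1W/\kappa}G_i^{-\beta}.$$

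The weighted sum is now made as small as desired by choosing $W$, $Q$, $\kappa$, $\zeta$ and finally $n$. ∎

**Lemma 2.** *A sweep takes at most $(3+\epsilon)P$ measurements, apart from repeats. Its expected energy is $O(P(n/\Phi+n^{1-\beta/4}))$, whatever the signal and the readings. Under (8):*

1. *Given that its winner is a strong coordinate $l$, a probe outputs $l$ with probability at least $1-\epsilon$.*
2. *The expected number of repeats per probe is at most $\epsilon+2q\Pr(\text{the winner is not strong})$.*

*Proof:* There are $q'(q+1)2^L\le(2+\epsilon)P$ measurements of the form (4), and at most $P$ direct ones.

*Energy.* Since $g_l^2\le1$, the covering used above and an exponential moment bound give

$$\mathbb E\sup_{|J|\le\lambda}\sum_{U_l\in J}g_l^2=O(\lambda n/\Phi+\log n).$$

For $\lambda<1/n$, use the bound at $\lambda=1/n$. By Cauchy–Schwarz and (6), any vectors $v_i$ satisfy $\|\sum_iv_i\|_2^2\le\sum_i\Lambda_i^2\|v_i\|_2^2$. The expected energy per probe, including all possible repeats, is therefore

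$$O\Big(\sum_{i=0}^L\Lambda_i^4G_i^2(\lambda_in/\Phi+\log n)\Big)=O(n/\Phi+n^{1-\beta/4}),$$

by (7) and the definition of $L$.

*Readings.* If a probe is regular at level $i\ge2q$ and makes query $i$, then $G_i|\widetilde V_i-V_i|\le2/\Lambda_i$. For a repeated query this follows from (a). Otherwise (a) gives $|\widehat z-z_l|\le1/(G_L\Lambda_L)$, so the output $l$ is $i$-large and (b) applies.

Call a scheduled query $i$ of a probe *clean* if:

- the probe is regular at level $i$;
- the noise in its measurement (4) has modulus at most $\Lambda_i$; and
- every probe scheduled in that measurement with another index $i'$ is regular at level $\max\{i,i'\}$.

A higher index satisfies $i'\ge q'>2q$. Thus a clean query has

$$|\widehat V_i-V_i|\le(\Lambda_i+1+iG_{i-q'}\Lambda_i)/G_i\le\eta_i.$$

Given the probe's winner, query $i$ is unclean with probability at most $(i+2)p_i+\sum_{i'>i}p_{i'}$. Lemma 1 gives

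$$\sum_i(i+1)\Pr(\text{query $i$ is unclean}\mid\text{winner})\le\epsilon/(30q).\tag{10}$$

*Tracking.* Suppose that the probe passes the check in step 3 at a reference index $i_1\ge2q$. Suppose also that $J$ then contains a coordinate $l$ with $|z_l|\ge1/(2\Lambda_{i_1})$, and that all its queries from $i_1$ on are clean. We claim that the probe outputs $l$ and repeats no query beyond $i_1$.

While $U_l\in J$, property (b) gives $|\widehat V_i-z_lh_i(U_l)|\le2\eta_i$. Consider a non-reference index $i$ and the latest reference index $i'>i-q^2$. By (6), both readings are in error by at most $2\eta_{i'}\le|z_l|/(8Q_i)$. Their ratio is within $1/(2Q_i)$ of $h_i(U_l)$, so $U_l$ stays in $J$.

Later reference readings have modulus at least $|z_l|/2\ge1/\Lambda_i$, so the probe does not stop. By (a), $l$ is alone in the final interval, and $|\widehat z|\ge|z_l|/2\ge1/\Lambda_i$ for $i>i_1$. This proves the claim.

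*Starting.* Condition on a strong winner $l$, with clock $\tau$. Outside an event of probability at most $e^{-\theta W/20}+\exp(-e^{\theta W/20}/100)$, we have $2/\Lambda_0\le\tau^{-1/\kappa}\le\Lambda_0$, and hence $|z_l|=\tau^{-1/\kappa}$. For such $\tau$,

$$\mathbb E\Big[\sum_{l'\ne l}z_{l'}^2/z_l^2\ \Big|\ \tau\Big]\le\int_0^\infty(1+t/\tau)^{-2/\kappa}dt+\zeta\Lambda_0^2\le\kappa\tau+\zeta\Lambda_0^2.$$

By (9), $I_l(1)\le|z_l|/(16Q)$ except with probability $O(Q^2(\kappa+\zeta\Lambda_0^2))$. Our order of choices makes these exceptional probabilities total at most $\epsilon/(10q)$.

If in addition all queries are clean, the first two readings are within $|z_l|/(8Q)$ of $z_lh_i(U_l)$. The probe passes its first check and keeps $U_l$ in $J$. Its third query is a reference read to within $2\eta_i$, so it passes that check too. The tracking claim now applies. Since $|\widehat z|\ge1/\Lambda_0$, there are no repeats at all. By (10), this successful outcome has probability at least $1-\epsilon/(4q)$, which proves part 1.

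*Repeats.* For any winner, let $i^*$ be the probe's largest unclean index, or $0$ if there is none. Let $i_1\le i^*+q^2$ be the first reference index of its type that exceeds $i^*$ and is at least $2q$.

If $i_1>L$, or if the probe stops by $i_1$, it makes no query beyond $i_1$. Otherwise it passes a clean check at $i_1$. Then (c) and (b) supply a coordinate in $J$ with $|z_l|\ge1/\Lambda_{i_1}-2\eta_{i_1}\ge1/(2\Lambda_{i_1})$, and the tracking claim applies.

In every case there are at most $i_1/q+1\le i^*+2q$ repeats, and there are none after a successful outcome. Part 2 follows from (10). ∎

From now on, a coordinate that has been output is *deleted*: its column is set to zero in all later sweeps and phases. The symbols $x$ and $H$ refer to what remains.

**Lemma 3.** *For each $\epsilon\in(0,1)$ there are $C,T\ge1$ with the following property. If $(\log n)^C\le k\le n^{1/C}$, there is a procedure with at most $(3+\epsilon)k$ measurements and expected energy at most $Cn$. Whenever $|H|\le k$ and $\|x_{H^c}\|_2^2\le k$, it outputs each $l\in H$ having $|x_l|\ge T$ with probability at least $1-\epsilon$.*

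*Proof:* Use sweeps with accuracy $\epsilon_1$, a small absolute multiple of $\epsilon^2$. Put $K=\max\{1/\zeta,\ 100q\Lambda_0^\kappa/\epsilon_1\}$. Run the three phases below, halting if the measurement limit would be exceeded. Because of this limit, at most $2k$ attempts and $2k/P$ sweeps are ever started.

*Phase 1: very large entries.* An *attempt* draws standard exponentials $E_l$ and standard Gaussians $\xi_l$, and sets

$$g_l=n^{-1}\xi_l\big(\min\nolimits_jE_j/E_l\big)^{\log^3n}.$$

It takes measurements $y_1$ and $y_2$ with rows $(g_l)$ and $(lg_l/n)$. If $|y_1|\le n^2$, the phase ends. Otherwise we output the coordinate nearest to $ny_2/y_1$, measure it directly with gain $1$, and make another attempt.

Among independent exponential variables of any rates, the second smallest is at most $1+t$ times the smallest with probability at most $t$, by memorylessness. Apply this to $E_l|x_l|^{-1/\log^3n}$ with $t=1/\log n$. With probability $1-o(1)$, one term $|g_lx_l|$ is at least $n^7$ times the sum of the others, all $|g_l|\le1$, and both noises have modulus at most $\log n$.

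On this event the attempt either ends the phase or outputs that $l$. In the latter case $|x_l|\ge n^2/2$, so $l\in H$.

If $\|x\|_\infty\ge\exp(\log^5n)$, then with probability $1-O(n^{-2})$ over the $E_l$, the variable $y_1$ is Gaussian with standard deviation at least $n^4$. So, except with probability $o(1)$, the phase does not end until $\|x\|_\infty<\exp(\log^5n)$.

*Phase 2: decreasing scales.* Start from the least $\Phi=2^jKk$ that is at least $k\exp(\log^5n)$. Then (8) holds. While $\Phi>Kk$, perform the following *test*. Take $O(\log n)$ measurements of $\sum_lg_lx_l$ with gain $10$, using fresh weights from Algorithm 1 each time. If fewer than $8\%$ of the results have modulus at least $1$, halve $\Phi$. Otherwise run a sweep.

If $\rho\ge1/2$, then $\max_l|z_l|\ge1$ with probability at least $1-e^{-1/4}$. By sign symmetry, a result then has modulus at least $1$ with probability at least $0.11$. If $\rho\le1/50$, truncation and Chebyshev's inequality bound this probability by $2\rho+2\zeta+0.01\le0.06$.

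Hoeffding's inequality therefore shows that, except with probability $o(1)$, we halve only when $\rho<1/2$ and sweep only when $\rho>1/50$. In particular (8) persists. We stop the analysis at the first exceptional event.

In each sweep the winner fails to be strong with probability at most $50k\Lambda_0^\kappa/\Phi\le\epsilon_1/(2q)$. So the expected number of repeats is at most $2\epsilon_1P$. Call $l$ *popular* if $\pi_l>\epsilon_1/P$. There are two kinds of sweeps.

- *The popular coordinates have total $\pi$-mass at most $2\epsilon_1$.* Winners are independent. By Lemma 2 and Bonferroni's inequality, a strong unpopular $l$ is output with probability at least $(1-\epsilon_1)P\pi_l-(P\pi_l)^2/2$. The expected number of distinct elements of $H$ that are output is thus at least $(1-5\epsilon_1)P$.
- *Their mass exceeds $2\epsilon_1$.* With probability at least $\epsilon_1/2$, the first probe outputs a popular coordinate. This multiplies $\sum_H|x_l|^\kappa$ by at most $1-\epsilon_1/P$. That sum never increases, and it lies in $[1,\exp(2\log^5n)]$ at the start of every sweep. So sweeps of this kind contain $O(P^2\log^5n)$ probes in expectation, which is $o(k)$ for large $C$.

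*Phase 3: remaining entries.* Run $\lfloor\epsilon_1k/(qP)\rfloor$ sweeps with $\Phi=Kk$. By Lemma 2 they take $O(\epsilon_1k)$ measurements in expectation, with an absolute constant.

A remaining $l\in H$ with $|x_l|\ge T\ge\Lambda_0$ has $\pi_l\ge T^\kappa/(Kk)$. Apply Bonferroni's inequality to the first $\min\{P,\lfloor1/\pi_l\rfloor\}$ probes. Each sweep outputs $l$ with probability at least $\frac15\min\{1,P\pi_l\}$. For large $T$, the phase misses $l$ with probability at most $\epsilon/3$.

*Accounting.* Charge three measurements to each element of $H$ that is output in Phases 1 and 2. These charges total at most $3k$. The tests take $O((k/P+\log^5n)\log n)=o(k)$ measurements. By the estimates above, the uncharged measurements have expected number at most an absolute constant times $\epsilon_1k$. Markov's inequality shows that the limit is hit with probability at most $\epsilon/3$.

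Finally, there are at most $2k$ probes, and $\Phi\ge k$. Lemma 2 bounds their expected energy by $O(n)$ when $k\le n^{\beta/4}$. The tests and attempts also use $O(n)$. ∎

**Lemma 4.** *For each $\epsilon\in(0,1)$ there are $C,T\ge1$ with the following property. For large $n$, $(\log n)^C\le k\le n$ and a given $\nu\ge\sigma$, there is a procedure with at most $(3+\epsilon)k$ measurements and expected energy at most $Cn$. Whenever $|H|\le k$ and $\|x_{H^c}\|_2^2\le k\nu^2$, it outputs each $l\in H$ having $|x_l|\ge T\nu$ with probability at least $1-\epsilon$.*

*Proof:* Let $C'$ be the constant of Lemma 3 for $\epsilon_1=\epsilon/20$. Put $N=\max\{n/k,N_0\}$ for a large constant $N_0$, and $b=\lceil(\log N)^{2C'}\rceil$. Form $\lceil k/b\rceil$ groups of $\lceil bN\rceil$ slots. Place the coordinates in distinct slots uniformly at random, and fill the other slots with zeros.

Fix $l\in H$. The number of other elements of $H$ in its group has mean and variance at most $b$. The squared norm of $x_{H^c}$ in that group has mean at most $b\nu^2$. Let $k'=\lceil(1+\epsilon_1)b\rceil+1$. With probability at least $1-2\epsilon_1$, the group has at most $k'$ elements of $H$ and squared norm at most $k'\nu^2/\epsilon_1$ outside $H$.

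Apply Lemma 3 to every group, with parameter $k'$ and in units of $\nu/\sqrt{\epsilon_1}$. Its size conditions hold for large $N_0$. For large $C$ we have $b\le\epsilon_1k$, so the total number of measurements is at most $(3+\epsilon)k$. There are $O(n)$ slots, so the expected energy is $O(n)$. ∎

### B. Proof of Theorem 1

It suffices to use expected energy $C'n$ for a constant $C'\ge1$. We can then design for noise level $\sqrt{C'}\sigma$ and divide all rows by $\sqrt{C'}$. We use rounds of decreasing size, as in [7], [16].

Let $\epsilon=\min\{c-3,1\}/10$. Round $0$ applies Lemma 4 with $k=s$, $\nu=\sigma$, and a small accuracy $\epsilon_0\le\epsilon$. Let $T_0$ be its threshold constant, and put $B=(1+T_0^2)s\sigma^2$.

Rounds $r=1,\dots,R=\lceil\log_2n\rceil$ apply Lemma 4 with accuracy $1/4$, threshold constant $T_1$, and

$$k_r=\lfloor\epsilon s/r^4\rfloor,\qquad\nu_r^2=2B/k_r.$$

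The rows of round $r$ are divided by $r$. This is allowed because the effective noise level $r\sigma$ is at most $\nu_r$. For large $C$, every $k_r$ satisfies the size condition of the lemma. Altogether there are at most $(3+6\epsilon)s\le cs$ measurements, with expected energy $O(n)$.

Let $H_0$ index the $s$ largest entries. Let $H_{r+1}$ consist of the elements of $H_r$ that round $r$ misses although they reach its threshold, which is $T_0\sigma$ or $T_1\nu_r$. Call round $r\ge1$ *good* if $|H_r|\le k_r/(4r^2T_1^2)$.

If rounds $1,\dots,r-1$ are good, the undeleted entries outside $H_r$ have squared norm at most

$$B+\sum_{1\le j<r}|H_j|T_1^2\nu_j^2\le2B.$$

So Lemma 4 applies as long as the rounds are good, and

$$\mathbb E\big[|H_r|\,\mathbf 1_{\{\text{rounds }1,\dots,r-1\text{ are good}\}}\big]\le\epsilon_0s\,4^{1-r}.$$

By Markov's inequality, some round is not good with probability at most $32\epsilon_0T_1^2\epsilon^{-1}\sum_rr^64^{-r}$. This is below $\delta/3$ for small $\epsilon_0$. The probability that all rounds are good but $H_{R+1}\ne\emptyset$ is $o(1)$. Outside these events, the entries never output have squared norm at most $2B$.

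Estimate each output coordinate by its first direct measurement, and all others by zero. The expected squared error on the outputs is at most $4s\sigma^2+\sum_r4k_rr^2\sigma^2=O(s\sigma^2)$. Markov's inequality completes the proof. ∎

**Remark 1.** *The energy bound holds for every signal and every actual noise level. Also, each nonzero entry of $\widehat x$ comes from a direct measurement of that coordinate with gain at least $1/(C\log n)$.*

### C. Proof of Theorem 2

We construct a single density, independent of the support, that describes the observations too well for them to identify the support.

Take $\sigma=1$ and $N=\lfloor n/s\rfloor$. Choose $v$ with $\gamma<2v<\gamma(c)$, and put $\mu=N^v$. By (3), the equation

$$c\big(1-\tfrac23e^{-v}\big)=1-8\epsilon\tag{11}$$

defines a constant $\epsilon>0$.

Form $s$ disjoint blocks of $N$ coordinates. The support $S$ contains one uniformly chosen coordinate from each block. The nonzero entries are $\mu\xi$, with $\xi$ uniform on $[1,D]^s$.

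Pad with zero rows so that $m=\lfloor cs\rfloor$, and condition on the procedure's own randomness. Then $A=A(y)$ is *causal*: row $t$ depends only on $y_1,\dots,y_{t-1}$. Let $B=\mu A(y)_S$, and let $sF(u)$ be the number of singular values of $B$ exceeding $N^u$.

Call $(y,S)$ *typical* if $\|A(y)\|_F^2\le n\log N$ and $\|y-B\xi\|_2^2\le2m$ for some $\xi\in[1,D]^s$. Averaged over the procedure's randomness, this has probability $1-o(1)$. All estimates below are uniform in that randomness.

Let $\varphi(y;\lambda,M)$ denote the $\mathcal N(0,\lambda^2I+MM^T)$ density. Then

$$\varphi(y;\lambda,M)=\frac{\exp\big(-\frac12\min_z\{\|z\|_2^2+\lambda^{-2}\|y-Mz\|_2^2\}\big)}{(2\pi\lambda^2)^{m/2}\det(I+\lambda^{-2}MM^T)^{1/2}}.\tag{12}$$

If $M(y)$ is causal, then $\varphi(y;\lambda,M(y))$ still integrates to one. It is the density obtained by adaptively measuring a standard Gaussian vector at noise level $\lambda$.

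The density of $\xi$ is at most $e^{O(s)}$ times the standard Gaussian density. So the density of $y$ given $S$ satisfies

$$p_S(y)\le e^{O(s)}\varphi(y;1,B)\le e^{O(s)}N^{-s\int_0^\infty F}.\tag{13}$$

*Comparison densities.* Fix $u\in[0,v+\frac12]$. Put $\lambda=N^u$ and $\chi(u)=1-2(u-v)_+$. A column of $\mu A$ *crosses* at the first time $t$ when its first $t$ entries have norm greater than $\lambda$. Write $\mu A=A^-+A^+$, where $A^+$ keeps each column's entries from its crossing time onward. Every column of $A^-$ has norm at most $\lambda$.

Number the crossing columns in order of crossing, breaking ties by index. For typical $(y,S)$, their number is at most

$$K=\lceil nN^{\chi(u)-1}\log N\rceil,\qquad\text{where }s\le K\le3sN^{\chi(u)}\log N.$$

For $R\subset\{1,\dots,K\}$ and $J\subset\{1,\dots,n\}$, let $M_{R,J}(y)$ consist of the columns of $A^+$ with crossing numbers in $R$ and the columns of $A^-$ indexed by $J$. An unused crossing number gives a zero column. This matrix is causal, because a column of $A^+$ is zero until its number is assigned. Hence

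$$q_u(y)=e^{-2s}\sum_{R,J}(s/K)^{|R|}(s/n)^{|J|}\,\varphi(y;\lambda,M_{R,J}(y))$$

has integral at most one.

*A short description of $y$.* Fix a typical pair and a corresponding $\xi$. Let $V$ contain the $sF(u)$ right singular vectors of $B$ with singular values above $\lambda$. Choose a vertex $z$ of the nonempty polytope

$$\Big\{z\in[0,D/\epsilon]^s:\ V^Tz=V^T\xi,\ \ \sum_jz_j=\sum_j\xi_j\Big\}.$$

At most $sF(u)+1$ of its entries lie strictly between the bounds, and at most $\epsilon s$ equal the upper bound. So $z$ has at most $s(F(u)+2\epsilon)$ nonzero entries for large $s$. Moreover, $\|B(\xi-z)\|_2^2\le\lambda^2\|\xi-z\|_2^2=O(\lambda^2s)$.

Write $B^\pm=A^\pm_S$, and use Maurey's sampling argument [17]. Keep each entry of $z$ independently with probability $\epsilon$ and divide it by $\epsilon$, obtaining $z'$. Then $\mathbb E\|B^-(z-z')\|_2^2\le\lambda^2\|z\|_2^2/\epsilon$. By Markov's inequality, some realization has at most $3\epsilon s$ nonzero entries and satisfies

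$$\|y-B^+z-B^-z'\|_2^2=O(\lambda^2s),\qquad\|z\|_2^2+\|z'\|_2^2=O(s).$$

Let $R$ contain the crossing numbers of those columns in the support of $z$ that cross. Let $J$ contain the coordinates in the support of $z'$. For $M=M_{R,J}(y)$, the numerator of (12) is $e^{-O(s)}$.

We also have $MM^T\preceq2BB^T+3B^-(B^-)^T$ and $\|B^-\|_F^2\le s\lambda^2$. For positive semidefinite $X$ and $Y$, $\det(I+X+Y)\le\det(I+X)\,e^{\operatorname{tr}Y}$. Therefore

$$\det(I+\lambda^{-2}MM^T)^{1/2}\le e^{O(s)}N^{s\int_u^\infty F}.$$

Keep only this term of $q_u$ and compare it with (13). Uniformly in $u$ and in the typical pair,

$$\frac1s\log_N\frac{p_S(y)}{q_u(y)}\le cu-\int_0^uF+\chi(u)F(u)+5\epsilon+o(1).\tag{14}$$

*Averaging over $u$.* Let $f(u)=e^{-\min\{u,v\}}\sqrt{\chi(u)}$. It decreases from $1$ to $0$ on $[0,v+\frac12]$, so $\omega=-f'$ is a probability density. It also satisfies $\omega\chi=f$. Integration by parts gives

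$$\int\omega(u)\Big(cu-\int_0^uF+\chi(u)F(u)\Big)du=\int(c-F)f+\int Ff=c\big(1-\tfrac23e^{-v}\big).$$

The unknown function $F$ has cancelled. Put $\bar q=\int\omega(u)q_u\,du$, which has integral at most one. By Jensen's inequality, (11) and (14), all typical pairs satisfy $p_S(y)\le N^{(1-2\epsilon)s}\bar q(y)$ for large $n$.

Let $\widehat S(y)$ select a largest entry of $\widehat x$ in each block. Every block where $\widehat S$ and $S$ disagree contributes at least $\mu^2/2$ to the squared error. For each $y$, at most $2^sN^{\epsilon s}$ supports disagree with $\widehat S(y)$ in fewer than $\epsilon s$ blocks. Hence

$$\Pr\big((y,S)\text{ is typical and }\|\widehat x-x\|_2^2<\epsilon s\mu^2/2\big)\le N^{-s}\,2^sN^{\epsilon s}N^{(1-2\epsilon)s}\to0.$$

Since $2v>\gamma$, the theorem follows. ∎

### D. Proof of Theorem 3

Take $\sigma=1$ and $N=n/s$. By continuity of $\gamma(\cdot)$, it suffices to treat $c<3$, with $(c+O(\epsilon))s$ measurements and failure probability $O(\epsilon)$, for arbitrarily small $\epsilon$. As before, energy $O(n)$ is enough.

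A fraction $c/3$ of the coordinates will be sensed using Theorem 1. The others will be sensed faintly in the same measurements, using geometrically spaced gains as in [15].

Put $v=\gamma(c)/2$. For a large integer $M$, define

$$d_j=\tfrac{2c}3e^{-vj/M},\qquad f_0=\tfrac c3,\qquad f_j=d_{j-1}-d_j\ \ (1\le j\le M),\qquad h=e^{v/M}-1+M^{-2}.$$

Then $d_j=c-(f_0+\dots+f_j)$ and $d_M=c-1$, so the $f_j$ sum to one. With $\eta=1/(2M^2)$, we have $(h-\eta)d_j>f_j$ for $j\ge1$. Choose $M$ so large that $2(M+1)h<\gamma$.

*Scale.* Take one measurement $y_0$ with a standard Gaussian row, and put $\mu=|y_0|/\sqrt s$. With probability $1-o(1)$, $s\mu^2$ is within a factor $\log N$ of $\|x\|_2^2+1$. Condition on such a value of $\mu$.

If $\mu\le N^{(M+1)h}$, the estimate $\widehat x=0$ is accurate enough. Otherwise every nonzero entry has magnitude $\mu N^{o(1)}$, and we continue.

*Design.* Let $b=\lfloor\min\{\sqrt s,e^{\sqrt{\log N}}\}\rfloor=N^{o(1)}$. Place the coordinates at random in $\lceil s/b\rceil$ groups of $\lceil bN\rceil$ slots. Assign each coordinate independently to *layer* $j$ with probability $f_j$. In a given group, with probability $1-o(1)$, the support $S_j$ in each layer has size $(f_j+o(1))b$. Condition on such an assignment.

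On layer $0$ of the group, run Theorem 1 with sparsity $\lceil(f_0+\epsilon)b\rceil$, constant $3+\epsilon$, failure probability $\epsilon^2$, and noise level $\sigma'=\mu N^{-h/2}$. Its size condition holds by (2). Pad its matrix with zero rows to $m'=\lceil(c+5\epsilon)b\rceil$ rows.

Add to this matrix a Gaussian matrix $B$, drawn in advance, with independent entries of standard deviation $N^{-jh}$ on layer $j\ge1$ and zeros on layer $0$. Before passing an observation to the procedure of Theorem 1, add independent Gaussian noise of variance $\sigma'^2-1$. By Remark 1, the total expected energy is $O(n)$.

Compare this with the ideal experiment in which that procedure sees only layer $0$, in noise of level $\sigma'$. The Kullback–Leibler divergence between the two joint laws of $B$ and the procedure's transcript is

$$\frac{m'}{2\sigma'^2}\sum_{j\ge1}N^{-2jh}\|x_{S_j}\|_2^2\le N^{-h+o(1)}.$$

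By Pinsker's inequality, we may evaluate events determined by $B$ and the transcript under the ideal law, at a cost of $o(1)$. Under that law, the columns on layer $0$ are independent of $B$. With probability at least $1-\epsilon^2$, thresholding the procedure's estimate at $\mu N^{-h/4}$ gives exactly $S_0$.

*Support.* Suppose that $S_0,\dots,S_{j-1}$ have been found. Put $t_j=\mu N^{-(j+1)h+\eta}$. Select a smallest subset $T$ of layer $j$ such that the group's observation vector is within $t_j$ of the span of the columns indexed by $S_0\cup\dots\cup S_{j-1}\cup T$.

With probability $1-o(1)$, the later layers and the noise together have norm at most $t_j$. Then $S_j$ qualifies. If another set $T$ with $|T|\le|S_j|$ qualifies, the vector $B_{S_j}x_{S_j}$ lies within $2t_j$ of the corresponding span.

Fix such a $T$ and some $l\in S_j\setminus T$. The span has codimension at least $d_jb$. Under the ideal law it is independent of $x_lB_l$, whose entries are Gaussian with standard deviation $\mu N^{-jh+o(1)}$. Conditioning on all other columns bounds the probability of the last event by $N^{-(h-\eta-o(1))d_jb}$.

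There are at most $N^{(f_j+o(1))b}$ choices of $T$. Since $(h-\eta)d_j>f_j$, all the layers $j\ge1$ are decoded correctly except with probability $o(1)$.

*Amplitudes.* Apply least squares on the recovered support $S$. By Remark 1, the columns in $S_0$ have smallest singular value at least $N^{-o(1)}$.

Project the remaining columns orthogonally to these. Under the ideal law the result is a Gaussian matrix of dimensions $O(b)$, with at least $(c-1)b$ more rows than columns and column scales at least $N^{-Mh}$. An $a\times k$ standard Gaussian matrix with $a\ge k$ has smallest singular value at least $\sqrt a-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [18]. So the projected matrix has smallest singular value at least $N^{-Mh}$ with probability $1-o(1)$.

Also $\|B_S\|\le N^{o(1)}$ with probability $1-o(1)$. For any vector $z$ supported on $S$, these bounds give first $\|z_{S\setminus S_0}\|_2\le N^{Mh}\|Az\|_2$ and then $\|z_{S_0}\|_2\le N^{Mh+o(1)}\|Az\|_2$. The group's squared error is therefore at most $N^{2Mh+o(1)}$.

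If decoding returns no set, or more than $2b$ coordinates, set the group's estimate to zero.

*Failed groups.* Each group fails one of the preceding requirements with probability at most $2\epsilon^2$. With probability at least $1-2\epsilon$, at most a fraction $\epsilon$ of the groups fail. Every successful group contains $(1+o(1))b$ nonzero entries. Thus $x-\widehat x$ is the sum of a $4\epsilon s$-sparse vector and a vector of squared norm at most $sN^{2Mh+o(1)}$.

We can measure $x-\widehat x$ by subtracting known quantities from the observations. Apply Theorem 1 to it with sparsity $\lceil4\epsilon s\rceil$, constant $4$, failure probability $\epsilon$, and the noise level raised artificially to $N^{(M+1)h}$. This takes $O(\epsilon s)$ further measurements. It leaves squared error $O(sN^{2(M+1)h})=o(sN^\gamma)$. ∎

## References

[1] J. Haupt, R. Baraniuk, R. Castro, and R. Nowak, "Compressive distilled sensing: Sparse recovery using adaptivity in compressive measurements," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2009.

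[2] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when p is much larger than n," *Ann. Statist.*, vol. 35, 2007.

[3] E. Candès and M. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[4] E. Arias-Castro, E. Candès, and M. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[5] J. Haupt, R. Baraniuk, R. Castro, and R. Nowak, "Sequentially designed compressed sensing," in *Proc. IEEE Statistical Signal Processing Workshop*, 2012.

[6] M. Malloy and R. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[7] P. Indyk, E. Price, and D. Woodruff, "On the power of adaptivity in sparse recovery," in *Proc. FOCS*, 2011.

[8] V. Nakos, X. Shi, D. Woodruff, and H. Zhang, "Improved algorithms for adaptive compressed sensing," in *Proc. ICALP*, 2018.

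[9] E. Price and D. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proc. SODA*, 2013.

[10] A. Kamath and E. Price, "Adaptive sparse recovery with limited adaptivity," in *Proc. SODA*, 2019.

[11] C. Aksoylar and V. Saligrama, "Information-theoretic bounds for adaptive sparse recovery," arXiv:1402.5731, 2014.

[12] R. Castro and E. Tánczos, "Adaptive compressed sensing for support recovery of structured sparse sets," arXiv:1410.4593, 2014.

[13] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011; A. Andoni, "High frequency moments via max-stability," in *Proc. ICASSP*, 2017.

[14] T. Cover, "Broadcast channels," *IEEE Trans. Inform. Theory*, vol. 18, 1972.

[15] R. Venkataramanan, S. Tatikonda, and A. Barron, "Sparse regression codes," arXiv:1911.00771, 2019.

[16] A. Gilbert, Y. Li, E. Porat, and M. Strauss, "Approximate sparse recovery: Optimizing time and measurements," in *Proc. STOC*, 2010.

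[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[18] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
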